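\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cross}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\ord}{ord}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Sparse 2D Discrete Fourier Transform from $O(k)$ Samples with Exponentially Small or Zero Failure Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ong, Pawar and Ramchandran showed that a $k$-sparse 2D discrete Fourier transform (2D-DFT) with a uniformly random support can be computed from $m=O(k)$ fixed samples in $O(k\log k)$ operations, with failure probability $O(1/m)$, when the size $N=N_xN_y$ factors suitably. We lower the failure probability to $e^{-\Omega(m)}$ for $k=\Theta(N^\delta)$ and any $0<\delta<1$. The samples are still fixed and $O(k)$ in number, and the bound holds for all dimensions and all amplitudes. The expected time is $O(k\log k)$ on a class of grids containing theirs, and $k(\log k)^{O(1)}$ on every grid. On a family of grids with non-co-prime sides, including $p\times p$ grids with $p$ prime and $\delta\ne1/2$, we remove failure altogether: $O(k)$ fixed samples suffice to recover \emph{every} $k$-sparse spectrum in deterministic polynomial time. The known sampling sets with this property have size of order $k\log k$. Both results rest on the scarcity of roots of unity on plane algebraic curves.
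\end{abstract}

\section{Introduction}

An imaging device usually has one sampling pattern, which must serve for all the images it acquires. If these images have $k$-sparse spectra, three quantities describe the quality of the pattern: its size, the cost of decoding, and the fraction of spectra on which decoding fails.

In one dimension the last quantity can be made zero, since Prony's method recovers any $k$-sparse spectrum from $2k$ consecutive samples. The same holds on a 2D grid with co-prime sides, which is a cyclic group. When the sides have a large common factor, the known results offer a choice. A hyperbolic cross of about $k\log k$ samples determines every spectrum. The 2D-FFAST algorithm of Ong, Pawar and Ramchandran~\cite{OPR} needs only $O(k)$ samples, but its failure probability is bounded only by $O(1/k)$. Peeling with a bounded number of stages and delays cannot do better than a polynomial bound, because a configuration of boundedly many frequencies is enough to stop it.

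We give two algorithms that avoid this error floor with $O(k)$ samples. The first, 2D-E-FFAST, works on every grid and fails with exponentially small probability. The second, 2D-Z-FFAST, works on a restricted family of grids and never fails.

Both use a new decoder for a square of $O(\sqrt k)\times O(\sqrt k)$ samples. View each frequency as a pair of roots of unity. The square can fail to resolve a frequency only if too many frequencies crowd onto an algebraic curve through it. By a theorem of Beukers and Smyth, the only curves with room for so many pairs of roots of unity are those of the form $z_1^{v_1}z_2^{v_2}=\zeta$. The decoder is therefore exact away from a few overloaded curves of this form. For a random support, it is exponentially unlikely that these curves carry more than about $k/\log k$ frequencies, and that many errors can be corrected from a hyperbolic cross of size $O(k)$. To keep the expected time low, we first run a peeling decoder and test its answer. The algebraic decoder is called only if the test fails.

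The scope of the results is as follows.
\begin{enumerate}
\item Samples are noiseless and arithmetic is exact. We strengthen Theorem III.1 of~\cite{OPR}. We do not improve its noisy counterpart, and we make no claim of numerical stability.
\item The $O(k\log k)$ time bound holds in expectation, and also with probability $1-k^{-A}$ for any chosen constant $A$. The worst-case time is a larger polynomial in $k$.
\item The zero-error result requires an arithmetic condition on $N_x$, $N_y$ and $k$.
\item The constants are much larger than those of 2D-FFAST, and we report no simulations.
\end{enumerate}

\subsection{Related Work}
The 2D-FFAST algorithm~\cite{OPR} extends the FFAST algorithm of Pawar and Ramchandran~\cite{PR}. Ghazi et al.~\cite{Ghazi} treat random supports on square grids whose side is a power of two. They use $O(k)$ samples and $O(k\log k+k(\log\log N)^{O(1)})$ time, and their Theorem 4.7 gives a polynomially small failure probability. Our peeling stage combines the aliasing front end of these papers with the decoding of several coefficients per bin, as in~\cite{Ghazi}. Other sparse transforms~\cite{HIKP,IK,KVZ,CL} allow arbitrary supports, noise or high dimension. They use randomized or adaptive sampling and more than $O(k)$ samples.

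For recovery of all signals, Sauer~\cite{Sauer} developed a multivariate Prony method based on the hyperbolic cross. Diederichs, Kolountzakis and Papageorgiou~\cite{DKP} showed that $O(k\log k)$ predetermined Fourier coefficients determine any $k$ point masses on the two-dimensional torus. The row-by-row decoder of Section~\ref{sec:cross} follows the decoding of cascaded Reed--Solomon codes~\cite{SH} and is not new. We also borrow matrix pencils from 2D frequency estimation~\cite{Hua}, and randomized identity testing from~\cite{Freivalds,Schwartz}.

To our knowledge, the following guarantees are new on grids whose sides have a large common factor:
\begin{itemize}
\item failure probability $e^{-\Omega(k)}$ from $O(k)$ fixed samples, in near-linear expected time;
\item recovery of all $k$-sparse spectra from $O(k)$ fixed samples, on the grids of Theorem~\ref{thm:zero}.
\end{itemize}

\section{Signal model and problem formulation}\label{sec:model}

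The signal is defined on $G=\Z_{N_x}\times\Z_{N_y}$ by
\begin{equation}
x[a,b]=\sum_{j=1}^{k}X_j\,\chi_{\omega_j}(a,b),\qquad
\chi_{(u,u')}(a,b)=e^{2\pi\imath(au/N_x+bu'/N_y)}.
\end{equation}
Its spectrum $X$ has support $S=\{\omega_1,\dots,\omega_k\}$. The sparsity $k=\Theta(N^\delta)$ is known, and $0<\delta<1$ is fixed. In the \emph{random model}, the amplitudes $X_j$ are arbitrary fixed non-zero complex numbers and $(\omega_1,\dots,\omega_k)$ is a uniformly random tuple of distinct frequencies. For a fixed set $W$ of frequencies and an integer $s\ge1$, a union bound gives
\begin{equation}\label{eq:tail}
\Pr\big[|S\cap W|\ge s\big]\le\binom ks\Big(\frac{|W|}{N}\Big)^s\le\Big(\frac{ek|W|}{Ns}\Big)^s .
\end{equation}

We charge unit cost for complex arithmetic, conjugation, comparison of reals, evaluation of a root of unity, an operation on $O(\log N)$-bit integers, and a random bit.

Call the grid \emph{aliasing-friendly} if there are divisors $B_{x,i}\mid N_x$ and $B_{y,i}\mid N_y$, for $i=0,1$, and a constant $\gamma>0$, such that
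\begin{equation}\label{eq:friendly}
B_i:=B_{x,i}B_{y,i}=\Theta(k),\qquad
J:=\lcm(B_{x,0},B_{x,1})\,\lcm(B_{y,0},B_{y,1})\ge k^{1+\gamma}.
\end{equation}
The grids of~\cite{OPR} have this property. If $N=\mathcal Q_0\cdots\mathcal Q_{d-1}$ with pairwise co-prime factors of equal order and $\delta=j/d$, take $B_0=\mathcal Q_0\cdots\mathcal Q_{j-1}$ and $B_1=\mathcal Q_1\cdots\mathcal Q_j$. More generally, any working FFAST front end with boundedly many stages of $\Theta(k)$ bins has two stages satisfying~\eqref{eq:friendly}. Otherwise all its stages together would divide the frequencies into only $k^{1+o(1)}$ classes, and with high probability two support points would share every bin. Square grids whose side is a power of two are aliasing-friendly as well.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
Notation & Description\\ \hline
$g,\ n,\ n'$ & $\gcd(N_x,N_y)$, $\lcm(N_x,N_y)$, and $n/g=N/g^2$\\ \hline
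$\mu_n$ & The $n$-th roots of unity\\ \hline
$P_D$ & Polynomials in $\C[w_1,w_2]$ of total degree at most $D$\\ \hline
$|v|$ & $\max(|v_1|,|v_2|)$ for $v\in\Z^2$\\ \hline
$\|X\|_0$ & Number of non-zero entries of $X$\\ \hline
\end{tabular}
\caption{Notation.}
\end{table}

A \emph{chart} is a surjective homomorphism $\phi:\Z^2\to G$. It identifies the frequency $\omega$ with the point $z=(\chi_\omega(\phi(1,0)),\chi_\omega(\phi(0,1)))\in\mu_n^2$. Distinct frequencies give distinct points, and
\[
x[\phi(a,b)]=\sum_zX(z)z_1^az_2^b .
\]
Hence, for a polynomial $f$, the number $\ip Xf:=\sum_zX(z)f(z)$ can be computed from the samples indexed by the exponents of $f$.

A \emph{torsion point} is a pair of roots of unity. A \emph{torsion line} is a curve $\ell=\{w_1^{v_1}w_2^{v_2}=\zeta\}$, where $\zeta$ is a root of unity and the \emph{direction} $v\in\Z^2$ is primitive, that is, $\gcd(v_1,v_2)=1$. Clearing denominators gives an irreducible polynomial, whose degree we denote by $\deg\ell$. Note that $\deg\ell\ge|v|$. The frequencies on $\ell$ are those with $\chi_\omega(\phi(v))=\zeta$, so
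\begin{equation}\label{eq:linesize}
\ell\text{ contains at most }N/\ord\phi(v)\text{ frequencies.}
\end{equation}
The following theorem is our only number-theoretic tool beyond the Chinese remainder theorem.

\begin{theorem}[Beukers and Smyth~\cite{BS}; see also {\cite[Sec.~2.2]{AS}}]\label{thm:BS}
Let $f\in\C[w_1,w_2]$ be irreducible of degree $D$. If $f$ does not define a torsion line, then $f$ vanishes at no more than $11D^2$ torsion points.
\end{theorem}

\section{Main Result}

Table~\ref{tab:results} compares the guarantees.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|l|}
\hline
Algorithm & Grids & Samples & Time & Failure\\ \hline
2D-FFAST~\cite{OPR} & co-prime factors & $O(k)$ & $O(k\log k)$ & $O(1/k)$\\ \hline
Hyperbolic cross & all & $O(k\log k)$ & $k^{O(1)}$ & none\\ \hline
2D-E-FFAST & aliasing-friendly & $O(k)$ & $O(k\log k)$ expected & $e^{-\Omega(k)}$\\ \hline
2D-E-FFAST & all & $O(k)$ & $k(\log k)^{O(1)}$ expected & $e^{-\Omega(k)}$\\ \hline
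2D-Z-FFAST & Theorem~\ref{thm:zero} & $O(k)$ & $k^{O(1)}$ & none\\ \hline
\end{tabular}
\caption{Earlier and new guarantees for fixed sampling sets.}\label{tab:results}
\end{table}

\begin{theorem}\label{thm:main}
Fix $0<\delta<1$ and $A\ge1$. There are constants $C,c>0$, with $c$ depending only on $\delta$, such that for all large $N=N_xN_y$, for $k=\Theta(N^\delta)$ and for every integer $m$ with $Ck\le m\le k\log k$, the 2D-E-FFAST algorithm has the following properties.
\begin{enumerate}
\item {\bf Sample complexity:} It reads at most $m$ samples, at explicit positions that are neither random nor adaptive.
\item {\bf Computational complexity:} In the random model it takes $O(k\log k)$ operations on an aliasing-friendly grid, and $k(\log k)^{O(1)}$ operations on any grid. These bounds hold in expectation and with probability at least $1-k^{-A}$. It always takes at most $k^{O(1)}$ operations.
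\item {\bf Probability of success:} For all but a fraction $e^{-cm}$ of the $k$-element sets $S$, every spectrum with support $S$ is recovered with probability at least $1-e^{-cm}$ over the decoder's random bits. In the random model the success probability is thus at least $1-2e^{-cm}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The algorithm is given in Section~\ref{sec:E} and analyzed in Appendix~\ref{app:main}.
\end{proof}

Stopping the algorithm after $O(k\log k)$ operations gives back the guarantee of~\cite[Theorem III.1]{OPR}. Part 3 also covers some non-uniform supports. By enlarging the constant $m/k$, it applies to every distribution whose density relative to the uniform one is $e^{O(k)}$. An example is a support drawn uniformly from an unknown tenth of the frequencies.

\begin{theorem}\label{thm:zero}
Fix $0<\delta<1$, $\varepsilon>0$ and a positive integer $\tau$. Let $N$ be large and $k=\Theta(N^\delta)$. Suppose that $N$ has at most $\tau$ divisors, that $g>1$ is co-prime to $n'$, and that the least prime factor $p$ of $g$ satisfies
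\begin{equation}\label{eq:gap}
\min\{k/q,\ g^2q/k\}\le pN^{-\varepsilon}\qquad\text{for every divisor $q$ of $n'$.}
\end{equation}
Then there is a front end for which the 2D-Z-FFAST algorithm has the following properties.
\begin{enumerate}
\item {\bf Sample complexity:} It reads $O(k)$ samples at fixed positions.
\item {\bf Computational complexity:} It is deterministic and takes $k^{O(1)}$ operations.
\item {\bf Probability of success:} It recovers every $X$ with $\|X\|_0\le k$.
\end{enumerate}
A variant that draws two uniform real numbers is correct with probability one on every such $X$, and meets the time bounds of Theorem~\ref{thm:main} in the random model.
\end{theorem}

\begin{proof}
The algorithm is given in Section~\ref{sec:Z} and analyzed in Appendix~\ref{app:zero}.
\end{proof}

When $g=p$, condition~\eqref{eq:gap} says that $k$ is not within a factor $N^\varepsilon$ of any of the numbers $pq$. On a $p\times p$ grid it allows every $\delta\neq1/2$. Another example is the grid $p\mathcal Q_1\times p\mathcal Q_2$, where $\mathcal Q_1,\mathcal Q_2$ are distinct primes of order $p^2$. This grid belongs to the model of~\cite{OPR}, with $\mathcal Q_0=p^2$. The condition allows every $\delta\notin\{1/6,1/2,5/6\}$, including the value $2/3$ worked out there.

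\section{Decoding from a hyperbolic cross}\label{sec:cross}

We use two standard routines. Throughout, a routine whose input violates its hypothesis is stopped at its time bound, and returns zero if it has no answer.

\begin{itemize}
\item \textbf{Root search.} The zeros in $\mu_n$ of a non-zero polynomial $f$ of degree $D$ can be found in $D^{O(1)}\log n$ operations. Substitute $(1+\imath y)/(1-\imath y)$ into $f$, clear denominators and take the squared modulus. Sturm's theorem then counts the zeros on any arc of the unit circle, and we bisect the arcs that contain zeros.
\item \textbf{Prony's method.} A vector $y$ on $\mu_n$ with $\|y\|_0\le s$ is recovered from the sums $\sum_\xi y(\xi)\xi^a$, $0\le a<2s$. Linear algebra and root search do this in $s^{O(1)}\log n$ operations. The cost is also at most $s(\log sn)^{O(1)}$, since this bound holds for Pad\'e approximation~\cite{BGY}, for approximating all zeros of a degree-$s$ polynomial with zeros in the unit disc to within $1/n$~\cite{Pan}, and for multiplying by or solving a transposed Vandermonde system~\cite{KL}.
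\end{itemize}

Fix a chart. A \emph{column} consists of the frequencies with a given value of $z_1$. Let $\nu(j)$ be the number of columns containing at least $j$ support points. \emph{Row} $b$ of length $r_b$ consists of the samples $x[\phi(a,b)]$ with $0\le a<r_b$.

\begin{lemma}\label{lem:cross}
Suppose no column has more than $j^*$ support points, and $r_b\ge\min\{n,\,2\nu(\lfloor b/2\rfloor+1)\}$ for $0\le b<2j^*$. Then $X$ can be recovered from these rows. In particular, every $X$ with $\|X\|_0\le t$ is recovered in $t^{O(1)}\log n$ operations from the samples on
\[
\cross_t=\{(a,b)\in\Z_{\ge0}^2:(a+1)(b+1)\le4t\}.
\]
\end{lemma}

\begin{proof}
Put $y_b(\xi)=\sum_\eta X(\xi,\eta)\eta^b$. Row $b$ lists the sums $\sum_\xi y_b(\xi)\xi^a$. Suppose $y_0,\dots,y_{b-1}$ are known. In each column where these are not all zero, apply Prony's method with $s=\lfloor b/2\rfloor$ and use the result to predict $y_b$. In the other columns predict zero. The prediction is correct in every column with at most $\lfloor b/2\rfloor$ support points. Its error thus has at most $\nu(\lfloor b/2\rfloor+1)$ non-zero entries. We recover the error from row $b$ by Prony's method, or by an inverse DFT if $r_b\ge n$. After $2j^*$ rows, Prony's method recovers every column. For the last claim take $j^*=t$ and use $\nu(j)\le t/j$.
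\end{proof}

\section{Decoding from a square of samples}\label{sec:square}

Fix a chart and an integer $L\ge20$, and suppose the samples on $[0,4L)^2$ are known. They need not determine $X$, even when $k$ is far below $L^2$. For example, any $4L+1$ frequencies with the same $z_2$ support a non-zero spectrum whose samples on the square all vanish. We show that overloaded torsion lines are the only obstruction. Call a torsion line \emph{heavy} for the support $S$ if
\[
|S\cap\ell|>L\deg\ell .
\]

A \emph{filter at} a frequency $z$ is a polynomial $\psi\in P_{2L-1}$ such that
\begin{equation}\label{eq:filter}
\psi(z)=1\qquad\text{and}\qquad\ip X{\psi f}=\ip X\psi\,f(z)\quad\text{for all }f\in P_{2L}.
\end{equation}
These are linear equations for $\psi$ whose coefficients are determined by $z$ and the samples on the square. If $\psi$ and $\psi'$ are both filters at $z$, then $\ip X\psi=\ip X{\psi\psi'}=\ip X{\psi'}$. The following output is therefore well defined.

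{\bf Square decoder:} Set $Y(z)=\ip X\psi$ if there is a filter $\psi$ at $z$, and $Y(z)=0$ otherwise.

\begin{proposition}\label{prop:square}
The non-zero entries of $Y$ can be computed deterministically in $L^{O(1)}\log n$ operations. Suppose $|S|\le L^2/400$. Let $\Delta$ be the total degree of the heavy lines, and let $U$ be the number of points of $S$ on their union. Then:
\begin{enumerate}
\item[(a)] $L\Delta\le2U$;
\item[(b)] $Y(z)=X(z)$ at every frequency $z$ that lies on no heavy line;
\item[(c)] $\|X-Y\|_0\le5U$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:square}.

\section{2D-E-FFAST architecture for general 2D signals}\label{sec:E}

\subsection{Front end}
Using the Smith normal form, write $G=\langle e_1\rangle\oplus\langle e_2\rangle$, where $e_1$ has order $n$ and $e_2$ has order $g$. Put $\theta=\lfloor\sqrt{n'}\rfloor$ and use the chart
\begin{equation}\label{eq:chart}
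\phi(a,b)=(a+\theta b)e_1+be_2 .
\end{equation}
Let $L$ be the least power of two with $L\ge30\sqrt k$. Let $t$ be the largest power of two with $8t\log_2(16t)\le m/2$, so that $t\ge m/(32\log_2m)$. In this chart we sample the set $T$ formed by
\begin{itemize}
\item the square $[0,4L)^2$, and
\item the rectangles $[0,2^i)\times[0,2^j)$ with $i,j\ge0$ and $2^{i+j}=8t$, which together cover $\cross_t$.
\end{itemize}
The fast decoder below reads $O(k)$ further samples. For $C$ large the total is at most $m$.

\subsection{Fast decoder on aliasing-friendly grids}
Let $h$ be a large constant. In stage $i\in\{0,1\}$, the \emph{bin} of the frequency $(u,u')$ is $(u\bmod B_{x,i},\,u'\bmod B_{y,i})$. For each delay $(a,b)\in\cross_{3h}$, shift $x$ by $(a,b)$, sub-sample it with periods $(N_x/B_{x,i},N_y/B_{y,i})$, and take a short 2D-DFT. For each bin this gives the observations
\[
\sum_{\omega\in\text{bin}}X(\omega)\chi_\omega(a,b),\qquad(a,b)\in\cross_{3h}.
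\]
To \emph{test} a bin, apply Lemma~\ref{lem:cross} to its observations, in the chart given by reduction modulo $(N_x,N_y)$. Accept the result if it has at most $h$ non-zero entries, all in the bin, and reproduces the observations.

Test every bin. Whenever a non-zero result is accepted, record it, subtract it from both stages, and test the changed bins again. Give up if more than $k$ coefficients have been recorded. Otherwise output their sum. There are $O(1)$ short DFTs and $O(k)$ tests of cost $O(\log n)$, so this takes $O(k\log k)$ operations.

\subsection{Fast decoder on other grids}
Put $j_0=\lceil2ek/n\rceil$, $\sigma=\lceil(A+3)\log_2k\rceil$, $j^*=j_0+\sigma$ and $s_j=\lceil30k2^{-j}\rceil+\sigma$. Apply Lemma~\ref{lem:cross} in the chart~\eqref{eq:chart}, with
\[
r_b=\min\{n,2k\}\quad(0\le b<2j_0),\qquad r_b=2s_{\lfloor b/2\rfloor+1}\quad(2j_0\le b<2j^*).
\]
These lengths sum to $O(k)$. The first $2j_0$ rows can be inverted without predictions, at a total cost of $k(\log k)^{O(1)}$. Each of the other $2\sigma$ rows, and the final step, involves at most $\min\{n,k\}$ columns with at most $2j^*$ values each. Since $\min\{n,k\}\,j^*=O(k\log k)$, the whole decoder takes $k(\log k)^{O(1)}$ operations. It gives up if its result has more than $k$ non-zero entries.

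\subsection{Check and algebraic decoder}
Let $X'$ be the output of the fast decoder. We test whether $X'$ agrees with the samples on $T$ without evaluating it at each of them. Draw $\alpha,\beta$ independently and uniformly from $\{1,\dots,2^m\}$. For the square and for each rectangle, written as $[0,2^i)\times[0,2^j)$, check that
\begin{equation}\label{eq:check}
\sum_{a<2^i,\,b<2^j}\alpha^a\beta^b\,x[\phi(a,b)]=\sum_zX'(z)\,\Gamma_i(\alpha z_1)\,\Gamma_j(\beta z_2),
\end{equation}
where $\Gamma_i(y)=\prod_{s<i}(1+y^{2^s})=\sum_{a<2^i}y^a$. For each $z$, repeated squaring gives all the needed values of $\Gamma$ in $O(\log m)$ operations. The check therefore costs $O(m+k\log m)=O(k\log k)$.

If the check passes, output $X'$. If it fails, or if the fast decoder gave up, run the following deterministic procedure.

{\bf Algebraic decoder:}
\begin{enumerate}
\item Compute $Y$ with the square decoder.
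\item Subtract the samples of $Y$ from those of $X$ on $\cross_t$, and decode the difference by Lemma~\ref{lem:cross}.
\item Output the sum of $Y$ and the decoded difference.
\end{enumerate}
This takes at most $k^{A_0}$ operations for an absolute constant $A_0$. We may assume $A\ge A_0$.

\section{Zero-error 2D-Z-FFAST algorithm}\label{sec:Z}

Which lines are heavy depends on the chart. The zero-error algorithm uses a constant number of charts, chosen so that few frequencies can lie on heavy lines in half of them.

Under the hypotheses of Theorem~\ref{thm:zero}, the Chinese remainder theorem gives $G\cong\Z_g^2\times\Z_{n'}$. Put $\rho=\lceil1/\varepsilon\rceil$ and $R=2\tau\rho+2$, and let $L$ be the least power of two with $L\ge8R\sqrt{\tau k}$. The front end samples $[0,4L)^2$ in each of the charts
\begin{equation}\label{eq:charts}
\phi_i(v)=\big(M_iv\bmod g,\ \ v_1+\theta v_2\bmod n'\big),\qquad i=1,\dots,R.
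\end{equation}
Here $\theta\in\Z_{n'}$ and $M_i\in\mathrm{GL}_2(\Z_g)$ are chosen once for all signals, as described in Appendix~\ref{app:zero}. The number of samples is at most $16RL^2=O(k)$.

{\bf Majority decoder:} Start from the zero estimate, and repeat the following steps $\lfloor\log_2k\rfloor+1$ times.
\begin{enumerate}
\item Run the square decoder in each chart.
\item At each frequency, take the value reported by more than half of the charts, or zero if there is no such value.
\item Add these values to the estimate, and subtract their contribution from all the samples.
\end{enumerate}

\section{Conclusion}

With $O(k)$ fixed samples, a sparse 2D-DFT can be computed with exponentially small failure probability on every grid, and without failure on the grids of Theorem~\ref{thm:zero}. We have not shown that the exponent in Theorem~\ref{thm:main} is optimal, and we do not know whether Theorem~\ref{thm:zero} extends to all grids. The indicator of a coset of an index-$k$ subgroup of $G$ has a $k$-sparse spectrum. An extension to $2^a\times2^a$ grids would therefore need $O(k)$ points that meet all such cosets, which is a $2$-adic analogue of Danzer's problem~\cite{BW}.

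\appendices

\section{Proof of Proposition~\ref{prop:square} for the square decoder}\label{app:square}

If $f$ has degree $D$ with $1\le D\le M$, then
\begin{equation}\label{eq:dim}
\dim\big(P_M/fP_{M-D}\big)=\binom{M+2}2-\binom{M-D+2}2=\frac{D(2M+3-D)}2 .
\end{equation}
We also need a classical fact about the intersection of two plane curves.

\begin{lemma}\label{lem:ci}
Let $F,H$ be co-prime non-constant polynomials with a common zero $z$. Some polynomial of degree at most $\deg F+\deg H-2$ is non-zero at $z$ and vanishes at every other common zero.
\end{lemma}

\begin{proof}
Homogenize $F$ and $H$. They remain co-prime, so they have finitely many common projective zeros. Choose a linear form $\lambda$ that vanishes at none of them. On the line $\lambda=0$, the two forms restrict to co-prime binary forms. Their Sylvester matrix is invertible, so they generate all binary forms of degree at least $\deg F+\deg H-1$. Hence every ternary form of such a degree is congruent modulo $(F,H)$ to $\lambda$ times a form of degree one less.

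Start with a product of linear forms that vanishes at the other common zeros but not at $z$, and lower its degree repeatedly in this way. No step changes the set of common zeros at which it vanishes. Dehomogenizing gives the polynomial.
\end{proof}

\begin{lemma}\label{lem:separate}
Let $S$ be a set of at most $L^2/400$ torsion points, and let $z$ be a torsion point on no heavy line. Then some $\psi\in P_{2L-1}$ has $\psi(z)=1$ and vanishes on $S'=S\setminus\{z\}$.
\end{lemma}

\begin{proof}
Put $D=\lfloor\sqrt{2|S|}\rfloor\le L/14$. Since $\dim P_D>|S|$, some non-zero $f\in P_D$ vanishes on $S'$, and we may take it square-free. If $f(z)\ne0$, a multiple of $f$ will do. Otherwise write $f=f_0F$, where $f_0(z)\ne0$ and $F=f_1\cdots f_j$ is the product of the irreducible factors that vanish at $z$. Let $D_i=\deg f_i$.

For $i\ge1$, the curve $f_i=0$ contains at most $LD_i$ points of $S'$. If it is a torsion line, this holds because it passes through $z$ and so is not heavy. If it is not, Theorem~\ref{thm:BS} gives the bound $11D_i^2\le LD_i$.

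By~\eqref{eq:dim}, the space $P_{L+D}$ has dimension greater than $LD_i$ modulo $f_i$. So there is $H_i\in P_{L+D}$, not divisible by $f_i$, that vanishes at the points of $S'$ on this curve. Set
\[
H=\sum_{i=1}^jH_i\,\frac{F}{f_i}\ \in P_{L+2D}.
\]
Modulo $f_i$ only the $i$-th term survives. It follows that $H$ is co-prime to $F$, and that $H$ vanishes at every point of $S'$ where $F$ does.

If $H(z)\neq0$, take $f_0H$. If $H(z)=0$, take $f_0$ times the polynomial of Lemma~\ref{lem:ci}. In both cases the product vanishes on $S'$, is non-zero at $z$, and has degree at most $L+3D\le2L-1$. Normalize it at $z$.
\end{proof}

\emph{Proof of (a).} A heavy line has degree less than $|S|/L\le L/400$. Consider any family of heavy lines with total degree $\Delta'\le L$. By B\'ezout's theorem and inclusion--exclusion, it covers at least $L\Delta'-\Delta'^2/2\ge L\Delta'/2$ points of $S$. Hence $\Delta'\le2U/L\le L/200$. If $\Delta$ exceeded $L$, adding lines one at a time would produce a family with $L/2\le\Delta'\le L$, which is impossible. So the bound applies to the family of all heavy lines.

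\emph{Proof of (b).} The polynomial of Lemma~\ref{lem:separate} satisfies $\ip X{\psi f}=X(z)f(z)$ for every $f$. It is therefore a filter at $z$, and $Y(z)=X(z)$.

\emph{Proof of (c).} Let $z\neq z'$ lie in the support of $Y$, with filters $\psi$ and $\psi'$. Choose $\lambda\in P_1$ with $\lambda(z)=1$ and $\lambda(z')=0$. Applying~\eqref{eq:filter} at each of the two points gives
\[
Y(z)\psi'(z)=\ip X{\psi\lambda\psi'}=Y(z')\lambda(z')\psi(z')=0 .
\]
Thus $\psi'(z)=0$. The filters at the support points of $Y$ on a heavy line $\ell$ are therefore linearly independent modulo the equation of $\ell$. By~\eqref{eq:dim} with $M=2L-1$, there are at most $2L\deg\ell$ such points. Using (b) and then (a), we get $\|X-Y\|_0\le U+2L\Delta\le5U$.

\emph{Running time.} For $s\in\C$, consider the symmetric bilinear form
\[
K_s(f,f')=\ip X{(w_1-s)ff'}\qquad\text{on }P_{2L-1}.
\]
Its matrix is known from the samples. Suppose $Y(z)\ne0$, with filter $\psi$. By~\eqref{eq:filter}, $K_s(\psi,f')=Y(z)(z_1-s)f'(z)$. In the decomposition $P_{2L-1}=\C\psi\oplus\{f:f(z)=0\}$, the form $K_s$ is thus block diagonal, with first block $Y(z)(z_1-s)$. So the rank of $K_{z_1}$ is smaller than $r=\max_s\operatorname{rank}K_s$. In particular $Y=0$ if $r=0$.

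The rank $r$ is attained at one of $s=0,1,\dots,\dim P_{2L-1}$. Choose a non-singular $r\times r$ submatrix there, and interpolate its determinant as a polynomial in $s$. This non-zero polynomial has degree $O(L^2)$ and vanishes at $z_1$. Root search gives $O(L^2)$ candidates for $z_1$, and the same procedure gives $O(L^2)$ candidates for $z_2$. For each candidate pair that is a frequency, solve~\eqref{eq:filter}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main} for 2D-E-FFAST}\label{app:main}

Work in the chart~\eqref{eq:chart}. Call a $k$-element support $S$ \emph{regular} if, for every $\Delta$, every family of torsion lines of total degree $\Delta$ covers at most $(t+L\Delta)/8$ points of $S$. We show that almost all supports are regular, that the algorithm is correct on regular supports, and that the fast decoder rarely fails.

\subsection{Almost all supports are regular}

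We first bound the size of a line. A vector in the kernel of $\phi$ has the form $g(a,b)$ with $n'\mid a+\theta b$. If $|a|,|b|<\theta$, then $|a+\theta b|<\theta^2\le n'$. This forces $a=-\theta b$, and hence $a=b=0$. So every non-zero kernel vector has norm at least $g\theta\ge\sqrt N/2$. Apply this to the vector $\ord(\phi(v))\,v$. By~\eqref{eq:linesize}, a torsion line $\ell$ contains at most $2\sqrt N\deg\ell$ frequencies.

Suppose a family of total degree $\Delta$ violates regularity. Then $1\le\Delta\le8k/L\le\sqrt k$. We may assume that each of its lines contains a frequency. Such a line is determined by its direction and one frequency, so it has at most $8kN\le8N^2$ possibilities. There are thus at most $(8N^2)^\Delta$ families to consider.

Each family covers at most $2\sqrt N\Delta$ frequencies. Apply~\eqref{eq:tail} with $s=\lfloor(t+L\Delta)/8\rfloor+1$, and put $\eta=(1-\delta)/3$. For large $N$,
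\[
\frac{ek\cdot2\sqrt N\Delta}{Ns}\le\frac{16ek}{L\sqrt N}\le2\sqrt{k/N}\le N^{-\eta}.
\]
Since $L\to\infty$, it follows that
\begin{equation}\label{eq:irregular}
\Pr[S\text{ is not regular}]\le N^{-\eta t/8}\sum_{\Delta\ge1}\big(8N^{2-\eta L/8}\big)^\Delta\le N^{-\eta t/8}\le2^{-\eta m/256}.
\end{equation}
The last step uses $t\ge m/(32\log_2m)$ and $m\le N$.

\subsection{Correctness on regular supports}

\begin{lemma}\label{lem:regular}
If $X$ has a regular support $S$, then the algebraic decoder returns $X$. Moreover, no other spectrum with at most $k$ non-zero entries has the same samples on $T$.
\end{lemma}

\begin{proof}
Note that $2k\le L^2/400$. Regularity and Proposition~\ref{prop:square}(a) give $U\le(t+2U)/8$, so $U\le t/6$. By part (c), $\|X-Y\|_0\le t$. Lemma~\ref{lem:cross} then recovers $X-Y$.

Now let $X'$ have the same samples on $T$ and a support $S'$ with $|S'|\le k$. Let $S''$ be the support of $X-X'$. Then
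\[
|S''\setminus S|=|S'\setminus S|\le|S\setminus S'|\le|S''\cap S|,
\]
so at least half of $S''$ lies in $S$. The square decoder returns zero on $X-X'$. By Proposition~\ref{prop:square}(a) and (b), the set $S''$ is covered by torsion lines of total degree at most $2|S''|/L$. Regularity of $S$ gives $|S''|/2\le(t+2|S''|)/8$, so $|S''|\le t/2$. The samples of $X-X'$ vanish on $\cross_t$, and Lemma~\ref{lem:cross} gives $X'=X$.
\end{proof}

On a regular support, the algorithm can therefore err only if some $X'\ne X$ passes the check. By Lemma~\ref{lem:regular}, the two sides of one of the equations~\eqref{eq:check} then differ by a non-zero polynomial in $(\alpha,\beta)$, of degree at most $m$. By the Schwartz--Zippel lemma~\cite{Schwartz}, it vanishes at the chosen point with probability at most $m2^{-m}$. Together with~\eqref{eq:irregular}, this proves part 3.

\subsection{The fast decoder rarely fails}

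A correct $X'$ always passes the check, and the algebraic decoder costs at most $k^A$. For part 2, it is thus enough to show that the fast decoder returns $X$ with probability at least $1-k^{-A}$ in the random model.

\emph{Aliasing-friendly grids: false acceptances.} Consider a stage with $B$ bins, each containing $F=N/B$ frequencies. Since $N\ge J$, we have $F=\Omega(k^\gamma)$. Until the first false acceptance, the content of a bin consists of the coefficients $X_j$ with $j$ in some index set $I$. The test is exact if $|I|\le3h$. A false acceptance therefore requires a bin and a set $I$ of size $s>3h$, whose frequencies lie in that bin and whose observations equal those of a vector supported in an $h$-element subset $E$ of the bin.

Fix the bin, $I$, $E$, and the frequencies of all but $2h$ chosen members of $I$. Suppose that two placements $\pi,\pi'$ of the chosen members both produce such an equality, with vectors $V,V'$ supported in $E$. Let $X_\pi,X_{\pi'}$ be the spectra formed by the chosen members. Then $X_\pi-V$ and $X_{\pi'}-V'$ are $3h$-sparse and have the same observations. By Lemma~\ref{lem:cross} they are equal. The amplitudes are non-zero, so $\pi'$ uses only positions in $\pi$ or $E$. Hence at most $(3h)^{2h}$ placements produce an equality.

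The other members of $I$ all fall in the bin with probability at most $B^{-(s-2h)}$. Given their positions, each placement of the chosen members has probability at most $(2/N)^{2h}$, as $k\le N/2$. There are at most $F^h$ sets $E$. For this bin and this $I$, the probability is therefore at most $(6h)^{2h}F^{-h}B^{-s}$. Summing over bins and index sets gives
\begin{equation}\label{eq:false}
B(1+1/B)^k(6h)^{2h}F^{-h}=O(k^{1-\gamma h}).
\end{equation}

\emph{Aliasing-friendly grids: stopping sets.} Suppose there is no false acceptance but some coefficients are never recovered. Then every bin that contains one of them contains more than $h$ of them.

Group the frequencies into \emph{blocks} by their residues modulo $\gcd(B_{x,0},B_{x,1})$ and $\gcd(B_{y,0},B_{y,1})$. There are at most $B_0$ blocks. Each is a union of at most $\Lambda=J/\min(B_0,B_1)=\Omega(k^\gamma)$ bins of either stage. Two bins of different stages share at most $N/J$ frequencies.

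Take a block with unrecovered coefficients. Count the bins they occupy in each stage, and let $s\le\Lambda$ be the larger count. More than $hs$ support points then lie in the intersection of at most $s$ bins of one stage with at most $s$ bins of the other. This region has at most $s^2N/J$ frequencies, and within the block it can be chosen in at most $(e\Lambda/s)^{2s}$ ways. Take $h\ge e^2k/\min(B_0,B_1)$, so that $eks/(Jh)\le s/(e\Lambda)$. By~\eqref{eq:tail}, the probability that such a region exists is at most
\begin{equation}\label{eq:stop}
B_0\sum_{s=1}^{\Lambda}\Big(\frac{s}{e\Lambda}\Big)^{(h-2)s}\le B_0\Lambda^{3-h}=O(k^{1-\gamma(h-3)}),
\end{equation}
because $(s/(e\Lambda))^s$ decreases on $1\le s\le\Lambda$. For a large enough constant $h$, the bounds~\eqref{eq:false} for the two stages and~\eqref{eq:stop} sum to at most $k^{-A}$.

\emph{Other grids.} In the chart~\eqref{eq:chart} there are $n$ columns, each with $N/n$ frequencies. For $j\ge j_0$ we have $ek/(nj)\le1/2$. By~\eqref{eq:tail},
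\[
\Pr[\nu(j)\ge s]\le\binom ns\Big(\frac{ek}{nj}\Big)^{js}\le\Big(\frac{en}{s}\cdot\frac{ek}{n}\cdot2^{1-j}\Big)^s\le\Big(\frac{15k\,2^{-j}}s\Big)^s .
\]
Hence $\Pr[\nu(j)\ge s_j]\le2^{-\sigma}$ for $j_0<j\le j^*$, and $\Pr[\nu(j^*)\ge1]\le15k2^{-\sigma}$. The hypotheses of Lemma~\ref{lem:cross} thus hold except with probability $(\sigma+15k)2^{-\sigma}\le k^{-A}$. This proves part 2. Part 1 was checked in Section~\ref{sec:E}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:zero} for 2D-Z-FFAST}\label{app:zero}

\subsection{Choice of the charts}

For primitive $v\in\Z^2$ put $q(v)=\gcd(v_1+\theta v_2,n')$. In each chart~\eqref{eq:charts}, the element $\phi_i(v)$ has order $gn'/q(v)$. By~\eqref{eq:linesize}, a line of direction $v$ contains at most $gq(v)$ frequencies. If it is heavy for some support of size at most $k$, its direction must therefore belong to
\[
\mathcal V=\big\{v\text{ primitive}:\ \sqrt k\,|v|\le\min\{k,\,gq(v)\}\big\}.
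\]
We choose $\theta$ and the matrices $M_i$ so that:
\begin{enumerate}
\item[(i)] $q(v)\le16\tau|v|^2$ for every primitive $v$;
\item[(ii)] for every prime $p'\mid g$ and every one-dimensional subspace of $\mathbb F_{p'}^2$, at most $\rho$ indices $i$ have some $v\in\mathcal V$ with $M_iv\bmod p'$ in that subspace.
\end{enumerate}

Draw $\theta$ uniformly. If $q\mid n'$ and $v$ is primitive, then $q\mid v_1+\theta v_2$ with probability at most $1/q$, since this can happen only when $v_2$ is a unit modulo $q$. For any $H>0$, at most $8H^2$ non-zero vectors have $|v|\le H$. The expected number of pairs $(q,v)$ with $q\mid q(v)$ and $|v|^2<q/(16\tau)$ is thus at most $1/2$. So (i) holds with probability at least $1/2$. In the same way, by~\eqref{eq:gap},
\[
\mathbb E|\mathcal V|\le\sum_{q\mid n'}\frac{8\min\{k,gq\}^2}{kq}=8\sum_{q\mid n'}\min\Big\{\frac kq,\frac{g^2q}k\Big\}\le8\tau pN^{-\varepsilon}.
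\]
By Markov's inequality, some $\theta$ satisfies both (i) and $|\mathcal V|\le32\tau pN^{-\varepsilon}$. Fix it.

Now draw the $M_i$ independently and uniformly from $\mathrm{GL}_2(\Z_g)$. For a given prime $p'$, subspace and index $i$, the event in (ii) has probability at most $|\mathcal V|/(p'+1)\le32\tau N^{-\varepsilon}$. So (ii) fails with probability at most
\[
\tau(g+1)\,2^R\,(32\tau N^{-\varepsilon})^{\rho+1}.
\]
This tends to zero, since $g\le\sqrt N$ and $\varepsilon\rho\ge1$. Fix matrices satisfying (ii). Neither condition involves the signal, and both can be verified in advance.

\subsection{Each round halves the residual}

Let $S$ be the support of the residual spectrum at the start of a round, with $|S|\le k\le L^2/400$. By Proposition~\ref{prop:square}(b), the majority value can be wrong at a frequency $\omega$ only if $\omega$ lies on a heavy line in at least $R/2=\tau\rho+1$ charts.

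Take one such chart $i$, with a heavy line $\ell$ through $\omega$ of direction $v$. The number $g$ has at most $\tau$ prime factors. By (ii), another of these charts $j$ has a heavy line $\ell'$ through $\omega$, of direction $v'$, such that $M_jv'$ is not parallel to $M_iv$ modulo any of them. Then $\det(M_iv,M_jv')$ is a unit modulo $g$.

Since $g$ and $n'$ are co-prime, $\phi_i(v)$ and $\phi_j(v')$ generate a subgroup of $G$ of index $\gcd(q(v),q(v'))$. The characters of the frequencies on both lines agree on this subgroup. By (i), the number of these frequencies is at most
\[
\gcd(q(v),q(v'))\le\sqrt{q(v)q(v')}\le16\tau\deg\ell\,\deg\ell' .
\]
By Proposition~\ref{prop:square}(a), the heavy lines of each chart have total degree at most $2|S|/L$. Summing over all pairs of lines of this kind, the number of frequencies with a wrong value is at most
\[
\binom R2\cdot16\tau\Big(\frac{2|S|}L\Big)^2\le\frac{32\tau R^2k}{L^2}\,|S|\le\frac{|S|}2 .
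\]
These frequencies form the support of the next residual. After $\lfloor\log_2k\rfloor+1$ rounds the residual is zero. Each round takes $k^{O(1)}$ operations, which proves parts 1--3.

For the randomized variant, add the $O(k)$ samples of the fast decoder of Section~\ref{sec:E} and run that decoder first. Test its output by~\eqref{eq:check} on each of the $R$ squares, with $\alpha,\beta$ independent and uniform in $[0,1]$. Call the majority decoder if the fast decoder gives up or the test fails. By part 3, distinct $k$-sparse spectra have different samples on one of the squares, so a wrong output passes with probability zero. The time bounds follow from Appendix~\ref{app:main}, with $A$ large enough that the majority decoder costs at most $k^A$. \hfill$\blacksquare$

\end{document}
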